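# A Short Convergence Proof for the Method of Feedback Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A.E. Umnov and E.A. Umnov approximate the solution of a nonlinear programming problem by saddle points of a Lagrange function modified with feedback functions. We derive their convergence theorem from one chain of inequalities. The assumptions are theirs: the ordinary Lagrange function has a saddle point, and the variables range over the non-negative part of a compact neighbourhood of it. No convexity, minimax theorem or interchange of limits is used. The proof covers all maximin points, which always exist and include all saddle points. It also gives the exact worst-case order of the error in the optimal value. Examples show that their separate existence theorem needs further assumptions, and sufficient ones are given.

**Keywords:** nonlinear programming. Feedback functions. Modified Lagrange function. Saddle trajectory. Maximin point.

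## 1. Introduction

This article concerns the convergence of the method of feedback functions [1] for the problem

$$F(x)\to\max\qquad\textit{subject to}\qquad f_i(x)\le 0\ \ \forall i=\overline{1,m},\qquad x\in E^n_+, \tag{1.1}$$

where

- $E^n_+$ is the non-negative orthant of the Euclidean space $E^n$,
- $F$ and all $f_i$ have continuous second derivatives on $E^n_+$.

The method was proposed for linear problems in [2] and later applied to parametric ones in [3]. Its main justification is Theorem 3.2 of [1]: the saddle values of an auxiliary function tend to the optimal value, and the direct variables tend to the solution if it is locally unique. The argument in [1] rests on two lemmas, a saddle point theorem, and an interchange of a limit with $\max\min$.

We replace all this by substituting a few explicit points into the defining inequalities. Testing these inequalities near a solution is the idea behind the general convergence theories for saddle points [4] and maximin points [5], the closest earlier work. Stepping inside the domain is customary for barrier methods [6]. Varying a multiplier to bound infeasibility is a standard duality argument (see [7], Chapter 3). Here one shift, chosen to equal its own penalty, makes every error term the same size, so no general theory is needed.

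Sections 2 and 3 contain the whole proof. Sections 4 and 5 supplement it by treating the existence and smoothness theorems of [1]. The existence theorem is false as stated, and we do not use it.

## 2. The method of feedback functions and its assumptions

Let $L(x,\lambda)=F(x)-\sum_{i=1}^m\lambda_if_i(x)$. Following [1], we impose two conditions.

**2-1°.** There are a feasible point $x^*$, a vector $\lambda^*\in E^m_+$, and compact sets $\Theta_x,\Theta_\lambda$ containing $x^*,\lambda^*$ in their interiors, such that

$$L(x,\lambda^*)\le F^*\le L(x^*,\lambda)\qquad\forall\{x,\lambda\}\in\Omega=\Omega_x\times\Omega_\lambda. \tag{2.1}$$

Here $F^*=F(x^*)$, $\Omega_x=\Theta_x\cap E^n_+$ and $\Omega_\lambda=\Theta_\lambda\cap E^m_+$.

**2-2°.** The feedback function is $\tau\Psi(s)$ with $\tau>0$. The function $\Psi$ is continuously differentiable, strictly increasing, and maps $(0,+\infty)$ onto the real line.

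By (2.1), every feasible $x\in\Omega_x$ has $F(x)\le F^*$. We call those with $F(x)=F^*$ *solutions in* $\Omega_x$. *Local uniqueness* means that $x^*$ is the only one. For an isolated solution this holds once $\Theta_x$ is small enough. Uniqueness has to refer to $\Omega_x$, since one trajectory cannot converge to two isolated solutions.

Let $\omega$ be the zero of $\Psi$, and put

$$r(s)=\int_\omega^s\Psi(u)\,du,\qquad r(0)=\lim_{s\to+0}r(s)\in(0,+\infty],\qquad \rho(z)=\sum_k r(z_k).$$

Since $r'=\Psi$, the function $r$ is non-negative, strictly convex, and decreasing on $(0,\omega]$. The auxiliary function of [1] is

$$U(\tau,x,\lambda)=L(x,\lambda)-\tau\rho(x)+\tau\rho(\lambda). \tag{2.2}$$

We consider it on $X\times\Lambda$, where $X\subseteq\Omega_x$ and $\Lambda\subseteq\Omega_\lambda$ consist of the points at which $\rho$ is finite. These include all points with positive coordinates.

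We call $\{\bar x,\bar\lambda\}\in X\times\Lambda$ a *maximin point* if

$$\min_{\mu\in\Lambda}U(\tau,x,\mu)\le U(\tau,\bar x,\bar\lambda)\le U(\tau,\bar x,\lambda)\qquad\forall x\in X,\ \ \forall\lambda\in\Lambda. \tag{2.3}$$

Every saddle point of $U$ is a maximin point, because the minimum on the left is at most $U(\tau,x,\bar\lambda)$.

Maximin points exist for every $\tau>0$. Indeed, $\rho$ is continuous with values in $[0,+\infty]$, so

$$h(x)=\min_{\mu\in\Omega_\lambda}\big(L(x,\mu)+\tau\rho(\mu)\big)$$

is attained in $\Lambda$. The function $h$ is continuous, since $L$ is uniformly continuous on $\Omega$. Take for $\bar x$ a maximizer of $h-\tau\rho$ on $\Omega_x$, and for $\bar\lambda$ a corresponding minimizer $\mu$.

## 3. Convergence of the method in nonlinear problems

On $(0,\omega)$ the ratio $s/r(s)$ increases continuously from $0$ to $+\infty$. Hence the equation

$$\tau\,r(\delta)=\delta \tag{3.1}$$

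has exactly one root $\delta=\delta(\tau)$ in $(0,\omega)$. As $\tau\to+0$, we have $\delta\to0$ and $\tau=\delta/r(\delta)=O(\delta)$.

Below, $e=(1,\dots,1)^{\mathrm T}$, and $e_i$ is the $i$-th coordinate vector. The following statement contains Theorem 3.2 of [1].

**Theorem 3.1.** *Let 2-1° and 2-2° hold. For all small $\tau>0$ let $\{\bar x(\tau),\bar\lambda(\tau)\}$ be any maximin point, for instance a saddle point of $U$ in $\Omega$. Then, as $\tau\to+0$:*

1) *$U(\tau,x,\lambda)\to L(x,\lambda)$ at every point of $\Omega$ where $U$ is finite;*

2) *$U(\tau,\bar x(\tau),\bar\lambda(\tau))=F^*+O(\delta)\to F^*$;*

3) *every limit point of $\bar x(\tau)$ is a solution in $\Omega_x$. Under local uniqueness, $\bar x(\tau)\to x^*$.*

**Proof.**

1) This is immediate from (2.2).

2) Fix $\theta\in(0,1)$ so small that the vectors

$$\lambda^*,\qquad \lambda^*+\theta e_i\ \ (i=\overline{1,m}),\qquad(1-\theta)\lambda^*$$

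lie in $\operatorname{int}\Theta_\lambda$, and let $\lambda$ be any of them. For small $\tau$ we have $x^*+\delta e\in X$ and $\lambda+\delta e\in\Lambda$.

These shifts change $L$ by $O(\delta)$, since $L$ is Lipschitz on bounded sets. At the shifted points $\tau\rho$ is also $O(\delta)$: a coordinate that was zero contributes $\tau r(\delta)=\delta$, and any other contributes $O(\tau)$.

Substitute the shifted points into (2.3). Write $\bar U=U(\tau,\bar x,\bar\lambda)$, and let $\mu$ be the minimizer on the left. Using $\rho(\mu)\ge0$, $\rho(\bar x)\ge0$ and $L(x^*,\mu)\ge F^*$, we obtain

$$F^*-K\delta\le U(\tau,x^*+\delta e,\mu)\le\bar U\le U(\tau,\bar x,\lambda+\delta e)\le L(\bar x,\lambda)+K\delta \tag{3.2}$$

with $K$ independent of $\tau$. Since $L(\bar x,\lambda^*)\le F^*$, the choice $\lambda=\lambda^*$ gives $|\bar U-F^*|\le K\delta$.

3) For the other choices of $\lambda$, the same inequality $L(\bar x,\lambda^*)\le F^*$ gives

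$$L(\bar x,\lambda^*+\theta e_i)\le F^*-\theta f_i(\bar x),\qquad L(\bar x,(1-\theta)\lambda^*)\le(1-\theta)F^*+\theta F(\bar x).$$

Hence, by (3.2),

$$f_i(\bar x)\le 2K\delta/\theta\quad\forall i=\overline{1,m},\qquad F(\bar x)\ge F^*-2K\delta/\theta .$$

So every limit point of $\bar x(\tau)$ is a solution in $\Omega_x$. If $x^*$ is the only one, compactness of $\Omega_x$ gives $\bar x(\tau)\to x^*$. ∎

We add two remarks.

1. Only positive $x$ and $\lambda$ were substituted into (2.3). The proof therefore also covers saddle points defined relative to the positive part of $\Omega$.
2. The two feedback functions named in [1] have $\Psi(s)=\ln s$ and $\Psi(s)=\frac12\left(s-\frac1s\right)$. For them (3.1) gives $\delta\sim\tau$ and $\delta\sim\frac\tau2\ln\frac1\tau$, respectively.

## 4. Existence and smoothness of stationary points

In computations one solves the stationarity conditions for $U$ in positive unknowns:

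$$\frac{\partial L}{\partial x_j}(\bar x,\bar\lambda)=\tau\Psi(\bar x_j)\ \ \forall j=\overline{1,n},\qquad f_i(\bar x)=\tau\Psi(\bar\lambda_i)\ \ \forall i=\overline{1,m}. \tag{4.1}$$

We now connect this system with maximin points. Conditions 2-1° and 2-2° remain in force.

The strictly convex function $L(x,\cdot)+\tau\rho$ has a unique minimizer $\ell(x)$ on $E^m_+$, with coordinates

$$\ell_i(x)=\Psi^{-1}\big(f_i(x)/\tau\big).$$

This is the known link between penalties and dual regularization [8]. The next proof follows Danskin's argument for differentiating a minimum [9].

**Lemma 4.1.** *A maximin point lying in $\operatorname{int}\Theta_x\times\operatorname{int}\Theta_\lambda$ is positive and solves (4.1). This remains true if either or both of $\Theta_x,\Theta_\lambda$ are replaced by the whole space.*

**Proof.**

1) A local minimum of a convex function is global. Hence $\bar\lambda=\ell(\bar x)$, which is the second group of equations.

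2) Put $x=\bar x+te_j$ with $t$ small, taking $t>0$ if $\bar x_j=0$. Then $x\in X$, and $\ell(x)\in\Lambda$ by continuity. So (2.3) gives $U(\tau,x,\ell(x))\le U(\tau,\bar x,\ell(x))$, that is,

$$\tau\big(r(\bar x_j+t)-r(\bar x_j)\big)\ge L(x,\ell(x))-L(\bar x,\ell(x))=t\,\frac{\partial L}{\partial x_j}(\bar x,\bar\lambda)+o(t).$$

If $\bar x_j=0$, the left side divided by $t$ is at most $\tau\Psi(t)\to-\infty$, which is impossible. Thus $\bar x_j>0$, both signs of $t$ are allowed, and the first group of equations follows. ∎

**Theorem 4.1.** *Let $x^*$ be locally unique, and let $s\,r(s)\to0$ as $s\to+0$, as is the case for both feedback functions of [1]. Then for all small $\tau$ system (4.1) has a solution such that $U(\tau,\bar x,\bar\lambda)\to F^*$ and $\bar x\to x^*$. It is not asserted to be a saddle point or to have $\bar\lambda\in\Omega_\lambda$.*

**Proof.**

1) Replace $\Theta_\lambda$ by $E^m$. The function $h(x)=L(x,\ell(x))+\tau\rho(\ell(x))$ is continuous, so maximin points still exist.

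2) Repeat the proof of Theorem 3.1 with the shift $\tau e$ in place of $\delta e$. Boundedness of $\Omega_\lambda$ was needed there only to bound $\mu$. Now $\mu=\ell(x^*+\tau e)$, which is bounded because each $f_i(x^*+\tau e)/\tau$ is bounded above. Also $L(x^*,\mu)\ge F^*$, since $x^*$ is feasible. Thus (3.2) holds with error term $K\tau r(\tau)\to0$, and both limits follow as before.

3) For small $\tau$ we therefore have $\bar x\in\operatorname{int}\Theta_x$, and Lemma 4.1 applies. ∎

For convex problems, standard arguments recover the saddle trajectory.

**Theorem 4.2.** *Let $F$ be concave and all $f_i$ convex on $E^n_+$.*

1) *For each $\tau>0$, system (4.1) has exactly one solution. It is a saddle point of $U$ on the whole positive orthant.*

2) *If $\{x^*,\lambda^*\}$ is the only saddle point of $L$ on $E^n_+\times E^m_+$, this solution tends to it as $\tau\to+0$. In particular, it lies in $\Omega$ for small $\tau$.*

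**Proof.**

1) Replace $\Theta_x,\Theta_\lambda$ by $E^n,E^m$. We have $h(x)\le L(x,\omega e)$, and this concave function lies below an affine one. Since $r(s)/s\to+\infty$ as $s\to+\infty$, the function $h-\tau\rho$ attains its maximum. Lemma 4.1 then gives a solution of (4.1).

The function $U$ is strictly concave in $x$ and strictly convex in $\lambda$. So every stationary point is a saddle point, and there is at most one.

2) Fix positive $x,\lambda$ and consider the convex function $G(y,\mu)=L(x,\mu)-L(y,\lambda)$. We have $G(x^*,\lambda^*)\le0$. The inequality $U(\tau,x,\bar\lambda)\le U(\tau,\bar x,\lambda)$ gives $G(\bar x,\bar\lambda)\le\tau(\rho(x)+\rho(\lambda))$. The latter bound therefore holds on the whole segment from $\{x^*,\lambda^*\}$ to $\{\bar x,\bar\lambda\}$.

Suppose these segments have length at least $\varepsilon>0$ along a sequence $\tau\to+0$. Their points at distance $\varepsilon$ from $\{x^*,\lambda^*\}$ have a limit point $\{y,\mu\}$. It satisfies $L(x,\mu)\le L(y,\lambda)$ for all positive, and hence all non-negative, $x,\lambda$. So it is a second saddle point of $L$, a contradiction. ∎

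The two hypotheses of the next theorem are those used in the proof of Theorem 3.3 of [1]. The usual argument for quasidefinite matrices [10] replaces the determinant calculations made there.

**Theorem 4.3.** *Let $\Psi'>0$, and let $\nabla^2_{xx}L$ be negative semidefinite at a solution of (4.1) for some $\tau>0$. Then the nearby solutions form one continuously differentiable curve parametrized by $\tau$. In particular, if $\Psi'>0$, the trajectory of Theorem 4.2 is continuously differentiable for all $\tau>0$.*

**Proof.** The Hessian of $U$ is $\begin{pmatrix}A&B\\B^{\mathrm T}&C\end{pmatrix}$, where $A=\nabla^2_{xx}L-\tau\operatorname{diag}\Psi'(\bar x_j)$ is negative definite and $C=\tau\operatorname{diag}\Psi'(\bar\lambda_i)$ is positive definite. If $Au+Bv=0$ and $B^{\mathrm T}u+Cv=0$, then

$$u^{\mathrm T}Au=-u^{\mathrm T}Bv=v^{\mathrm T}Cv,$$

which forces $u=0$ and $v=0$. So the Hessian is invertible, and the implicit function theorem applies. ∎

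## 5. A note about the sharpness of the results

The first example shows that, for every $\Psi$, the order $O(\delta)$ in Theorem 3.1 cannot be improved.

**Problem 1.** *Maximize $-(x-\omega)^2$ over $x\ge0$, with the inactive constraint $f_1\equiv-1$.*

**Solution.** Here $x^*=\omega$, $\lambda^*=0$ and $F^*=0$. A maximin point has $\bar x=\omega$ and $\bar U=\bar\lambda+\tau r(\bar\lambda)$. If $\bar\lambda\ge\delta$, the first term is at least $\delta$. Otherwise the second term is at least $\tau r(\delta)=\delta$. Hence $\bar U-F^*\ge\delta$.

Theorem 3.1 of [1] asserts that $U$ always has a saddle point in $\Omega$ that solves (4.1). The next two examples satisfy 2-1° and 2-2° and refute this assertion. This is why we worked with maximin points, and why Section 4 carries extra hypotheses.

**Problem 2.** *Maximize $x^2$ subject to $x^2-16\le0$, $x\ge0$, using $\Psi(s)=\ln s$.*

**Solution.** The function $L=16+(1-\lambda)(x^2-16)$ has the saddle point $\{4,1\}$. Take $\Theta_x=[3,5]$ and $\Theta_\lambda=[0,2]$. At any solution of (4.1) in $\Omega$ we have $2(1-\bar\lambda)\bar x=\tau\ln\bar x$, and therefore

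$$\frac{\partial^2U}{\partial x^2}=2(1-\bar\lambda)-\frac\tau{\bar x}=\frac{\tau(\ln\bar x-1)}{\bar x}>0 .$$

Such a point is a strict local minimum in $x$. Whatever $\tau>0$ is, it is not a saddle point. Theorems 3.1 and 4.1 above still apply to this problem.

**Problem 3.** *Maximize $F\equiv0$ subject to $f_1(x)=x\le0$, $x\ge0$, using $\Psi(s)=s-s^{-2}$.*

**Solution.** This problem is linear, and $L=-\lambda x$ has the saddle points $\{0,\lambda^*\}$ for all $\lambda^*\ge0$. Suppose that solutions of (4.1) satisfy $\bar\lambda\le M$, with $M>1$, along a sequence $\tau\to+0$. Then $0<\bar x\le\tau\Psi(M)$, and so

$$\bar\lambda=\tau(\bar x^{-2}-\bar x)\ge\frac1{\tau\Psi(M)^2}-\tau^2\Psi(M)\to+\infty,$$

a contradiction. Thus, for any compact $\Omega$ and all small $\tau$, system (4.1) has no solution in $\Omega$. Convexity alone does not rescue the assertion.
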